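# Random Projections Are Nearly Energy-Optimal for Wireless Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract**

An ensemble of $n$ noisy wireless sensors can deliver random projections of a compressible field by uncoded transmission. With total energy $\mathcal E$, the reconstruction error is $O((\mathcal E/\log n)^{-2\alpha/(2\alpha+1)})$. Far less energy is needed when the significant coefficients are known in advance, because the transmissions can then be made to add coherently. It is shown here that no communication scheme recovers this gain for fields that are compressible in the Fourier or Walsh–Hadamard basis. Nonlinear coding, unlimited bandwidth, and perfect feedback together save at most a factor $O(\log^3 n)$ in energy over random projections. Among schemes that use neither feedback nor knowledge of the basis, random projections are optimal to within a constant factor. The main tool is a correlation inequality for independent random vectors conditioned on a noisy observation of their sum.

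**Index Terms**

compressive sampling, correlation inequalities, feedback, minimax lower bounds, multiple access channels, random projections, wireless sensor networks

## I. Introduction

Compressible signals can be reconstructed from a small number of random projections [1], [2], even in the presence of noise. Specifically, suppose that the best $m$-term approximations $f^{(m)}$ of $f\in\mathbb R^n$ in some orthonormal basis satisfy

$$\frac{\|f-f^{(m)}\|^2}{n}\le C_A m^{-2\alpha},\qquad m\ge1. \tag{1}$$

Haupt and Nowak [3] proved that $k$ noisy projections then give an average squared error of order $(k/\log n)^{-2\alpha/(2\alpha+1)}$. They singled out wireless sensing as an application. Each of $n$ sensors multiplies its reading by a random sign, all transmit at once, and the channel forms the projection at a constant total energy cost. If the significant basis vectors are known beforehand, the sensors can project onto those vectors instead. Their transmissions then reinforce one another, and the energy needed for an $m$-sparse field drops by a factor of about $n/m$. This gap between the two schemes was quantified in [4], [5].

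This paper asks whether the gap is a defect of random projections or a property of the problem. Sensors need not act linearly. They can threshold their readings, use digital or lattice codes, and respond to feedback as the destination learns about the field. We show that, for the Fourier and Walsh–Hadamard bases, every such scheme with total energy $\mathcal E\le n$ has worst-case error at least a constant times $(\mathcal E\log^2n)^{-2\alpha/(2\alpha+1)}$. The exponent obtained in [3] is therefore the fundamental limit of the sensing and communication problem as a whole.

A version of the "needle in a haystack" problem shows what is at stake. Let the field be $\pm\delta$ times one of the $n$ Walsh functions, and let the sensing noise have variance $\sigma^2$, with $\log n/n\ll\delta^2/\sigma^2\ll 1/\log^2 n$. If the Walsh function is known, its sign can be learned with energy of order $\sigma^2/(n\delta^2)$. If it is unknown, random projections find it with energy of order $(\sigma^2/\delta^2)\log n$. Only about $\log_2 n$ bits separate the two situations, so one might hope for a cheap way to acquire them. Our results show that every method needs energy of order at least $\sigma^2/(\delta^2\log^2n)$.

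The closest earlier lower bounds are of three kinds. For linear measurements of sparse signals, sharp bounds appear in [6] for fixed designs and in [7] for adaptive ones. For digital protocols with a limited number of bits, see [8], [9]; those arguments use the fact that each message comes from a single sender. Finally, uncoded transmission is known to be optimal or nearly so when all sensors observe a common source or parameter [10], [11], a setting in which the coherent gain is available. None of these results covers superposed nonlinear transmissions of a field with unknown support, and in other problems such transmissions do outperform uncoded ones [12]. We borrow from [7], [8] the idea of comparing many alternatives with one reference distribution.

The new difficulty is that the channel outputs make the readings dependent. Their conditional law is a spin system with a repulsive quadratic interaction. Such systems are understood when the interaction has small operator norm [13], [14] or only a few large eigenvalues [15], whereas here both the norm and the rank are unrestricted. Our treatment combines two classical devices, duplicate variables [16] and the Gaussian Fourier representation of a repulsive interaction [17], with a new estimate for the resulting oscillatory integral. That estimate uses the volume argument behind the dual Sudakov inequality [18].

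Section II describes the model and states the results. Section III proves a general information bound, and Section IV applies it to compressible fields. Section V treats encoders that do not know the basis. Section VI discusses consequences for sensing systems, and Section VII concludes. The correlation inequality is proved in the Appendix.

## II. Main Results

Sensor $i$ reads $u_i=f_i+\eta_i$, where the $\eta_i$ are i.i.d. $N(0,\sigma^2)$, $\sigma>0$, and $n\ge2$. The destination receives

$$y_j=\sum_{i=1}^n x_{i,j}+w_j,\qquad j=1,\dots,k, \tag{2}$$

where the $w_j$ are i.i.d. $N(0,1)$. A *code* specifies the number $k$ of channel uses, which is unrestricted, and arbitrary measurable maps

$$x_{i,j}=x_{i,j}(u_i,y_1,\dots,y_{j-1},\omega).$$

Here $\omega$ is a random seed known to all parties. The seed and the two noise sequences are independent of each other and of the field. Since the sensors see all past outputs, they can compute any instruction the destination might send. The *energy* of the code at $f$ is $E[\sum_{i,j}x_{i,j}^2]$. For a class $\mathcal F$ of fields, define

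$$D(\mathcal E,\mathcal F)=\inf\ \sup_{f\in\mathcal F}E\left[\frac{\|\widehat f-f\|^2}{n}\right].$$

The infimum is over codes with energy at most $\mathcal E$ at every $f\in\mathcal F$, and over reconstructions $\widehat f(y,\omega)$.

Say that a random field $f$ has *amplitude* $\delta>0$ and *gain* $\kappa\ge1$ if $|f_i|\le\delta$ for all $i$ and

$$\operatorname{var}\Big(\sum_{i=1}^n g_i(f_i)\Big)\le\kappa\,\delta^2\sum_{i=1}^n \operatorname{Lip}(g_i)^2 \tag{3}$$

for all Lipschitz functions $g_i$. The gain measures how coherently the sensors could transmit in a single channel use, and it depends only on the joint laws of pairs $(f_i,f_l)$. One can always take $\kappa=n$, and one can take $\kappa=1$ if the entries are pairwise independent. Our first result shows that this quantity limits every code. Let $P_f$ be the law of $(y,\omega)$ given $f$, and let $\mathrm{TV}$ denote total variation distance.

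**Theorem 1** *Let $f$ be a random field with amplitude $\delta$ and gain $\kappa$, and let $\mathcal E\ge1$. For every code whose energy, averaged over $f$, is at most $\mathcal E$, there is a law $Q$ not depending on $f$ such that*

$$E_f\big[\mathrm{TV}(P_f,Q)\big]\le C_0\left(\frac{\kappa\,\delta^2\,\mathcal E\log^2n}{\sigma^2}\right)^{1/4}+\frac1{n^2},$$

*where $C_0$ is an absolute constant.*

Fix an orthonormal basis. Let $\mathcal F_c$ consist of the fields that satisfy (1) and $\|f\|^2\le nB^2$, where $\alpha,B,C_A>0$. Let $\mathcal F_s(m)$ consist of the fields with at most $m$ nonzero coefficients and $\|f\|^2\le nB^2$. In the next three statements, the positive constants $c_1,c_2,C_1,n_0$ depend only on $B,\sigma,\alpha,C_A$.

**Theorem 2** *Let the basis be the real Fourier basis, or the Walsh–Hadamard basis with $n$ a power of two. For $n\ge n_0$ and $1\le\mathcal E\le n$,*

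$$c_1\big(\mathcal E\log^2n\big)^{-2\alpha/(2\alpha+1)}\le D(\mathcal E,\mathcal F_c)\le C_1\left(\frac{\mathcal E}{\log n}\right)^{-2\alpha/(2\alpha+1)}.$$

*The upper bound is attained by uncoded random projections.*

The upper bound is essentially that of [3]; the lower bound is the new part. The same proof gives the following for sparse fields.

**Corollary 1** *Under the conditions of Theorem 2, for $2\le m\le n/32$,*

$$c_1\min\left\{1,\frac{m}{\mathcal E\log^2n}\right\}\le D(\mathcal E,\mathcal F_s(m))\le C_1\frac{m\log n}{\mathcal E}.$$

Random projections use no feedback and leave the choice of basis to the destination. Among codes with these two properties, even their logarithmic factor cannot be improved.

**Theorem 3** *Let $n\ge n_0$ and $\log n\le\mathcal E\le n$. Consider any code without feedback whose energy is at most $\mathcal E$ whenever $\|f\|^2\le nB^2$. There is an orthonormal basis for which every reconstruction satisfies*

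$$\sup_{f\in\mathcal F_c}E\left[\frac{\|\widehat f-f\|^2}{n}\right]\ge c_2\left(\frac{\mathcal E}{\log n}\right)^{-2\alpha/(2\alpha+1)}.$$

Theorem 1 rests on the fact that observing a noisy sum of short independent vectors creates almost no positive correlation among them. Throughout, put

$$\epsilon^2=\frac{1}{10^5\log n}.$$

**Theorem 4** *Let $\nu_1,\dots,\nu_n$ be probability measures. Let $x_i$ be measurable maps into $\mathbb R^k$ such that $\|x_i(u_i)-x_i(u_i')\|\le\epsilon$ for $\nu_i\times\nu_i$-almost all $(u_i,u_i')$. For any $y\in\mathbb R^k$, define the probability measure*

$$\mu(du)\ \propto\ \exp\Big(-\tfrac12\big\|y-\sum_i x_i(u_i)\big\|^2\Big)\prod_i\nu_i(du_i). \tag{4}$$

*Then all bounded functions $g_i=g_i(u_i)$ satisfy*

$$\operatorname{var}_\mu\Big(\sum_i g_i\Big)\le\sum_i\operatorname{var}_\mu(g_i)+\sum_iE\Big[(g_i-g_i')^2\big(\|x_i-x_i'\|^2+n^{-2}\big)\Big],$$

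*where unprimed and primed quantities are evaluated at two independent samples from $\mu$.*

No condition is placed on the dimension $k$, on the directions of the vectors, or on the observation $y$. The last point is what makes feedback tractable: once the outputs are fixed, a feedback code is just another collection of maps $x_i$.

To see how the pieces fit, return to the needle. A known Walsh function with a random sign has gain $n$. A random Walsh function has gain $1$, although the entire field is determined by $\log_2 n$ bits. By Theorem 1, the output is nearly independent of the needle until $\mathcal E$ is of order $\sigma^2/(\delta^2\log^2n)$. Below that level, feedback has nothing useful to convey.

## III. Information Bound

This section establishes Theorem 1. We give the destination enough side information to put its posterior in the form (4). Theorem 4 then makes the log-likelihood nearly concave along a path from a reference model to the true one, and a stopping argument completes the proof.

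Rescale the field and the readings so that $\sigma=1$, and write $\rho=\kappa\delta^2\mathcal E\log^2n$. We may assume that $\rho$ is smaller than a suitable absolute constant, since otherwise the claim is trivial. In this section $C$ denotes absolute constants. Set

$$\lambda=\rho^{1/4}<1,\qquad b=\epsilon^2/4,\qquad N=\lceil\mathcal E/(b\lambda)\rceil,\qquad U=1+3\sqrt{\log n}.$$

Because $\rho$ is small, $U\delta\le1/16$.

*The reference model.* Given $f$, condition on the event that $|u_i|\le U$ for all $i$. This preserves independence, changes $P_f$ by at most $n^{-2}$ in total variation, and at most doubles the energy. The reading $u_i$ now has density $q_{f_i}$, where $q_a$ is the $N(a,1)$ density conditioned on $[-U,U]$. Define

$$\bar q_i=E_f[q_{f_i}],\qquad h_i(a,u)=\frac{q_a(u)}{\bar q_i(u)}-1.$$

Since $|\partial_a\log q_a(u)|\le2U$, for $|a|\le\delta$ we have

$$|h_i|\le G:=5U\delta\le\tfrac12,\qquad|\partial_ah_i|\le3U. \tag{5}$$

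Also $E_f[h_i(f_i,u)]=0$ for each $u$, and $\int h_i(a,u)\bar q_i(u)\,du=0$ for each $a$.

For fixed $f$ and $s\in[0,1]$, let $\mathbb P_s$ be the model in which the readings are independent with densities $\bar q_i\,(1+s\,h_i(f_i,\cdot))$. Write $E_s$ for its expectation. Then $\mathbb P_1$ is the true model, and $\mathbb P_0$ does not depend on $f$.

*Side information.* Give the sensors independent thresholds $\tau_i$, uniform on $(0,b)$, and let $e_{i,j}=\sum_{l\le j}x_{i,l}^2$. Before channel use $j$, the sensors make announcements one at a time. If $e_{i,j}>\tau_i$, sensor $i$ is *exposed* and announces $u_i$. Otherwise it announces only that it is *hidden*. The encoders ignore these announcements, but the process is halted as soon as $N$ distinct sensors have been exposed. Let $Z$ be the resulting transcript, consisting of the seed, the outputs, and the announcements.

Condition on the entire unhalted run of the code. The events $\{e_{i,j}>\tau_i\}$, $i=1,\dots,n$, are then independent, and the expected number that occur is

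$$A_j=\sum_i\min\{e_{i,j}/b,\,1\}.$$

Markov's inequality therefore gives

$$E_f\big[\mathbb P_1(\text{halt})\big]\le\frac{2\mathcal E}{bN}\le2\lambda. \tag{6}$$

Let $j^*$ be the number of channel uses performed. Put $\bar e_i=\min\{e_{i,j^*},b\}$ and $\bar e=\sum_i\bar e_i=bA_{j^*}$. If $A_{j^*}\ge a\ge2N$, then fewer than $N$ of the above events occurred at the first $j$ with $A_j\ge a$. By Chernoff's bound this has conditional probability at most $e^{-a/8}$. Integrating over $a$ gives, for every $s$,

$$E_s[\bar e]\le b(2N+8)\le10bN. \tag{7}$$

The transcript says little about a typical individual reading. Let $\Delta_i$ be the total variation distance between $\bar q_i$ and the law of $u_i$ given $Z$ under $\mathbb P_0$. Lemma 2 in the Appendix shows that

$$\sum_iE_0[\Delta_i^2]\le17N. \tag{8}$$

*Gradual observation.* We reveal the seed first and then the rest of the transcript in continuous time, using an independent Brownian motion $W$ for each entry.

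- For a channel use with total input $X$, the observer sees $rX+W_r$ for $0\le r\le1$. The endpoint is the channel output.
- An announcement is coded as $a=0$ if the sensor is hidden and $a=u_i+U+1$ if it is exposed. The observer sees $ra+W_r$ for $0\le r<\infty$, and so learns $a$ at $r=\infty$.

Entries after a halt carry no signal. Concatenating these finitely many intervals gives a compact time axis and a filtration $\mathcal H_t$. Given $Z$, the auxiliary paths are independent of the readings. Conditional expectations of bounded functions of $(u,\tau)$ have versions that are continuous in $t$. This follows from Bayes' formula at finite $r$, and from martingale convergence at $r=\infty$.

At every time $t$, and under every $\mathbb P_s$, the conditional law of the pairs $(u_i,\tau_i)$ has the form (4). Indeed, once the observed outputs are fixed, each announcement concerns one sensor and can be absorbed into $\nu_i$. The channel uses contribute the Gaussian factor. The corresponding vector $x_i^t(u_i)$ lists the symbols sent so far by sensor $i$, with a partly observed symbol multiplied by $\sqrt r$.

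Under $\nu_i$, either $u_i$ is constant or $\|x_i^t\|^2\le b$ almost surely. In both cases

$$\|x_i^t(u_i)-x_i^t(u_i')\|^2\le2\min\{\|x_i^t(u_i)\|^2,b\}+2\min\{\|x_i^t(u_i')\|^2,b\}\le\epsilon^2. \tag{9}$$

Hence Theorem 4 applies at all times.

*Near concavity.* Fix $f$ and abbreviate $h_i=h_i(f_i,u_i)$. The log-likelihood ratio of $\mathbb P_s$ to $\mathbb P_0$ on $\mathcal H_t$ is

$$\Lambda_t(s)=\log E_0\Big[\prod_i(1+sh_i)\,\Big|\,\mathcal H_t\Big].$$

It is jointly continuous in $(t,s)$ and vanishes at the initial time. Its derivative at $s=0$ is the $\mathbb P_0$-martingale

$$M_t=\sum_iE_0[h_i\mid\mathcal H_t].$$

With $g_i=h_i/(1+sh_i)$, a second differentiation gives

$$\Lambda_t''(s)=\operatorname{var}_s\Big(\sum_ig_i\,\Big|\,\mathcal H_t\Big)-\sum_iE_s[g_i^2\mid\mathcal H_t].$$

Since $|g_i|\le2G$, Theorem 4 and (9) yield

$$\Lambda_t''(s)\le R_t(s):=64G^2\,E_s\Big[1+\sum_i\min\{\|x_i^t\|^2,b\}\,\Big|\,\mathcal H_t\Big]. \tag{10}$$

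*Stopping.* Let $T$ be the first time at which

$$\max_{0\le s\le1}\{\Lambda_t(1)-\Lambda_t(s)\}=\lambda,$$

and let $\mathcal A$ be the event that this happens. Outside $\mathcal A$, let $T$ be the final time. By continuity,

$$\frac{d\mathbb P_1}{d\mathbb P_s}\Big|_{\mathcal H_T}\le e^\lambda\le e\qquad\text{for all } s\in[0,1]. \tag{11}$$

On $\mathcal A$, integrating (10) shows that $\lambda\le|M_T|+\int_0^1R_T(s)\,ds$.

Let $M$ be the final value of $M_t$. Optional stopping gives $E_0[M_T^2]\le E_0[M^2]$. The sum in (10) never exceeds $\bar e$, so (7) gives $E_s[R_T(s)]\le64G^2(1+10bN)\le C\rho/\lambda$. By Markov's inequality and (11),

$$\mathbb P_1(\mathcal A)\le\frac{4e}{\lambda^2}E_0[M^2]+\frac{2e}{\lambda}\int_0^1E_s[R_T(s)]\,ds\le\frac{4e}{\lambda^2}E_0[M^2]+\frac{C\rho}{\lambda^2}. \tag{12}$$

*Averaging over the field.* For a fixed transcript, $M=\sum_i\chi_i(f_i)$, where $\chi_i(a)=E_0[h_i(a,u_i)\mid Z]$. Each $\chi_i(f_i)$ has mean zero over $f$. Moreover, $\chi_i(a)$ is the integral of $h_i(a,\cdot)$ against the difference between the posterior and prior laws of $u_i$. Thus $\operatorname{Lip}(\chi_i)\le6U\Delta_i$ by (5). Since $\mathbb P_0$ does not depend on $f$, (3) and (8) give

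$$E_fE_0[M^2]\le36\,\kappa\delta^2U^2\cdot17N\le C\rho/\lambda.$$

Substituting into (12), we obtain $E_f[\mathbb P_1(\mathcal A)]\le C\rho/\lambda^3=C\lambda$.

Outside $\mathcal A$, the final likelihood ratio of $\mathbb P_1$ to $\mathbb P_0$ is at most $e^\lambda\le1+2\lambda$. The two laws of $Z$ are therefore within $\mathbb P_1(\mathcal A)+2\lambda$ in total variation. Let $Q$ be the law under $\mathbb P_0$ of the seed and outputs in $Z$, padded with zeros after a halt. Adding the halting probability (6) and the truncation error gives

$$E_f[\mathrm{TV}(P_f,Q)]\le C\lambda+n^{-2},$$

which is Theorem 1.

## IV. Error Bounds for Compressible Fields

We now derive Theorem 2 and Corollary 1, beginning with the lower bounds.

In the Walsh–Hadamard case, a *needle* is $\delta$ times a $\pm1$-valued Walsh function, and we call the index of that function its frequency. A uniformly random needle has gain $1$. Indeed, on $\{\pm\delta\}$ each $g_i$ is affine with slope at most $\operatorname{Lip}(g_i)$ in magnitude, so (3) follows from Parseval's identity.

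In the Fourier case, a needle is $f_i=\delta\cos(2\pi\ell i/n+\varphi)$. Suppose that $\ell$ is uniform on $\mathbb Z_n$ and $\varphi$ is independent and uniform on $[0,2\pi)$. Let $c_{i,d}$ be the Fourier coefficients of $t\mapsto g_i(\delta\cos t)$, so that $\sum_dd^2|c_{i,d}|^2\le\delta^2\operatorname{Lip}(g_i)^2$. For $d\ne0$, the congruence $di\equiv a \pmod n$ has at most $|d|$ solutions $i$. Hence

$$\operatorname{var}\Big(\sum_ig_i(f_i)\Big)=\sum_{d\ne0}\sum_{a\in\mathbb Z_n}\Big|\sum_{i:\,di\equiv a}c_{i,d}\Big|^2\le\sum_{i,d}|d|\,|c_{i,d}|^2,$$

and the gain is again $1$.

Let $1\le r\le n/32$, and let $f$ be a sum of $r$ needles with distinct frequencies chosen uniformly at random. In the Fourier case use frequencies $1\le\ell<n/2$ and independent uniform phases. The needles are orthogonal, and each has squared norm between $n\delta^2/2$ and $n\delta^2$. The field has at most $2r$ nonzero coefficients.

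Suppose that all these fields belong to a class $\mathcal F$. We claim that, for an absolute constant $c_0>0$,

$$\delta^2\le\frac{c_0\sigma^2}{\mathcal E\log^2n}\quad\Longrightarrow\quad D(\mathcal E,\mathcal F)\ge\frac{r\delta^2}{16}. \tag{13}$$

Given a code and a reconstruction, list the $2r$ admissible frequencies at which $\widehat f$ has the most energy. Condition on all needles but one. The known needles are offsets that can be absorbed into the encoders. The remaining frequency is uniform on a set of size at least $n/4$. Its law has density at most $4$ relative to the uniform law, so the remaining needle has gain $4$.

For small $c_0$, Theorem 1 places the output within $1/4$, in average total variation, of a law that does not depend on this needle. Under that law its frequency is listed with probability at most $2r/(n/4)\le1/4$. Consequently each true frequency is missed with probability at least $1/2$.

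Call a frequency *strong* if $\widehat f$ has there at least a quarter of the energy of a needle. A missed frequency that is not strong contributes at least $n\delta^2/8$ to $\|\widehat f-f\|^2$. If some missed frequency is strong, then all listed frequencies are strong. At least $r$ of them are absent from $f$, and each of those contributes at least $n\delta^2/8$. In either case the squared error is at least $n\delta^2/8$ times the number of missed frequencies. This proves (13).

For Theorem 2, put $a_0=\min\{B^2,4^{-\alpha}C_A\}$ and $\delta^2=a_0r^{-2\alpha-1}$. Then $\|f\|^2/n\le a_0r^{-2\alpha}$, which together with $2r$-sparsity implies $f\in\mathcal F_c$. Take the smallest $r$ that satisfies the hypothesis of (13). It is at most a constant times $(\mathcal E\log^2n)^{1/(2\alpha+1)}$, and so is at most $n/32$ for large $n$. The resulting bound $a_0r^{-2\alpha}/16$ is the one claimed. For Corollary 1, take $r=\lfloor m/2\rfloor$ and $\delta^2=\min\{B^2/r,\ c_0\sigma^2/(\mathcal E\log^2n)\}$.

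For the upper bounds, let $\Phi$ be an $n\times k$ matrix of independent, equiprobable entries $\pm1/\sqrt n$. Theorem 2 and Corollary 1 of [3] state that, from $\Phi$ and $\Phi^Tf$ observed in independent white Gaussian noise of fixed variance, one can attain error $O((k/\log n)^{-2\alpha/(2\alpha+1)})$ on $\mathcal F_c$ and $O(m\log n/k)$ on $\mathcal F_s(m)$.

Take $k=\lfloor\mathcal E\rfloor$ and $x_{i,j}=\Phi_{i,j}u_i/\sqrt{B^2+\sigma^2}$. This code has energy at most $\mathcal E$. Given $\Phi$, the rescaled output is $\Phi^Tf$ plus Gaussian noise with covariance

$$\sigma^2\Phi^T\Phi+(B^2+\sigma^2)I.$$

This noise is not exactly white, because the same sensing noise enters every projection (see also [19]). However, $k\le n$ implies that $\|\Phi\|$ is bounded by an absolute constant outside an event of probability $2e^{-n}$ [20]. The destination can then add Gaussian noise to make the covariance a fixed multiple of $I$ and apply [3]. On the exceptional event it outputs zero, which adds at most $2B^2e^{-n}$ to the error.

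## V. Universal Codes

Here we prove Theorem 3. Encoders that do not know the basis must cope with a randomly rotated sparse field, and we arrange for that field to be exactly Gaussian.

Let $m\le n^{1/(2\alpha+1)}$ and $\delta^2=a_0m^{-2\alpha}/4$, with $a_0$ as above. Greedy selection gives at least $(\lfloor n/m\rfloor^{1/2}/2)^m$ words of length $m$, over an alphabet of size $\lfloor n/m\rfloor$, at mutual Hamming distance at least $m/2$. Their normalized indicator vectors form a set $\Theta$ of $m$-sparse unit vectors at mutual distance at least $1$. For large $n$ we have $\log|\Theta|\ge c_\alpha m\log n$, where $c_\alpha>0$ depends only on $\alpha$.

Let $f=A\Psi\beta$, where $\beta$ is uniform on $\Theta$, $\Psi$ is a uniformly random orthogonal matrix, $A^2/\delta^2$ is chi-squared with $n$ degrees of freedom, and the three are independent. Then $f\sim N(0,\delta^2I)$.

Silence every sensor with $|u_i|>B\sqrt n/2$. This changes the output with probability $o(1)$. For an unsilenced reading,

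$$E[\|f\|^2\mid u_i]\le n\delta^2+u_i^2\le nB^2/2,$$

so the event $\|f\|^2\le nB^2$ has conditional probability at least $1/2$. The modified code therefore has average energy at most $2\mathcal E$.

The readings are independent, so given $\omega$ the variances of the transmitted symbols add. It follows that $I(u;y\mid\omega)\le\mathcal E$. Next, $f$ is a multiple of $u$ plus Gaussian noise independent of $(u,y,\omega)$. With $p=\delta^2/(\delta^2+\sigma^2)$, the conditional entropy power inequality [21] and convexity give

$$e^{-2I(f;y\mid\omega)/n}\ge p\,e^{-2I(u;y\mid\omega)/n}+1-p\ge e^{-2pI(u;y\mid\omega)/n}.$$

Thus

$$I(\beta;y\mid A,\Psi,\omega)\le I(f;y\mid\omega)\le\delta^2\mathcal E/\sigma^2.$$

Choose the smallest $m$ for which the right side is at most $c_\alpha m\log n/8$. It is at most a constant times $(\mathcal E/\log n)^{1/(2\alpha+1)}$, and so lies in the permitted range for large $n$. By Fano's inequality, there is a basis $\Psi$ for which every rule based on $(y,A,\omega)$ misidentifies $\beta$ with probability at least $3/4$.

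With probability $1-o(1)$ we have $\delta\sqrt n/2\le A\le2\delta\sqrt n$. In that case $f$ belongs to $\mathcal F_c$ for this basis, and the candidates for $f$ are at least $\delta\sqrt n/2$ apart. A reconstruction with worst-case error $D$, rounded to the nearest candidate, therefore fails with probability at most $16D/\delta^2+o(1)$. Hence $D\ge\delta^2/32$, which proves Theorem 3.

## VI. Applications

The results determine, up to logarithms, the value of knowing the support of a sparse field. Suppose that $f$ lies in the span of $m$ known Fourier or Walsh–Hadamard vectors $\psi_1,\dots,\psi_m$. Following [5], sensor $i$ can send a common multiple of $\psi_j(i)u_i$ in channel use $j$. Since $\psi_j(i)^2\le2/n$, energy $\mathcal E$ gives error at most

$$\frac{\sigma^2m}{n}+\frac{2(B^2+\sigma^2)m^2}{n\mathcal E}.$$

A small target error $D\ge m\log n/n$ therefore costs $O(m^2/(nD))$ energy. If the support is unknown, Corollary 1 shows that it costs at least a constant times $m/(D\log^2n)$. The ratio is of order at least $n/(m\log^2n)$, and no preliminary search for the support can avoid it. In particular, adding sensors spreads the energy over more batteries but does not reduce the total, apart from logarithmic factors.

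The lower bounds also cover richer architectures. Suppose that each channel use produces a vector $\sum_iH_ix_i+w$, with unit white noise and known, possibly random, matrices satisfying $\|H_i\|^2\le L$. Treating the entries of $H_ix_i$ as symbols in consecutive scalar uses gives a code of the form (2) with at most $L$ times the energy. This includes fading and multiple antennas. It also includes collaboration through receivers located at the sensors, since disclosing their outputs to everyone can only help. In each case the bounds apply with $L\mathcal E$ in place of $\mathcal E$, where $L$ bounds the total power gain from one transmitter to all receivers.

## VII. Conclusions and Future Work

For noisy fields that are compressible in the Fourier or Walsh–Hadamard basis, the best error attainable with energy $\mathcal E\le n$ is $\mathcal E^{-2\alpha/(2\alpha+1)}$ up to logarithmic factors, and uncoded random projections attain it. The conclusion holds against all codes, with any bandwidth and with perfect feedback. Against codes that use neither feedback nor the basis, it holds up to a constant.

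Three questions are not settled here. First, when the encoders know the basis, our bounds on the energy differ by a factor $\log^3n$. One logarithm comes from the upper bound, one from the value of $\epsilon$ in Theorem 4, and one from truncating the Gaussian noise. Second, the proof needs sensing noise, and it does not determine the rate when $\sigma=0$. Third, Theorem 2 does not cover wavelet bases. A localized component can be large at individual sensors and strongly correlated across neighbors, so codes designed for such a basis may do substantially better.

## Appendix

### A. An Oscillatory Gaussian Integral

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^k$. We use two classical facts.

1. Marginals of log-concave functions are log-concave [22].
2. If $\xi$ has a log-concave density with respect to $\gamma$, then $\operatorname{var}\langle a,\xi\rangle\le\|a\|^2$ [23]. Applying this to exponential tilts gives $P(\langle a,\xi-E\xi\rangle>t)\le e^{-t^2/(2\|a\|^2)}$.

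Fix $d_1,\dots,d_n\in\mathbb R^k$ with $\|d_l\|\le\epsilon$, and define

$$\theta_l(\xi)=\langle\xi,d_l\rangle,\qquad K=\{\xi:\ |\theta_l(\xi)|\le1/8\ \text{ for all } l\}.$$

The next lemma says that an integral of a product of cosines is carried by $K$. The integral may be exponentially small, so it is not enough to know that $\gamma(K)$ is close to one.

**Lemma 1** *For every $S\subseteq\{1,\dots,n\}$,*

$$\int_{K^c}\prod_{l\in S}|\cos\theta_l|\,d\gamma\le n^{-4}J_S,\qquad\text{where}\quad J_S=\int_K\prod_{l\in S}\cos\theta_l\,d\gamma.$$

*Proof:* Let $c(t)=\cos t$ for $|t|<\pi/2$ and $c(t)=0$ otherwise. This function is even and log-concave. By the first fact, so is

$$F(t)=\int\prod_{l\in S}c(\theta_l+t_l)\,d\gamma,\qquad t\in\mathbb R^S.$$

In particular $F(t)\le F(0)$.

Up to a null set, $\mathbb R^k$ is the disjoint union of the convex cells

$$V_z=\{\xi:\ |\theta_l(\xi)-\pi z_l|<\pi/2\ \text{ for } l\in S\},\qquad z\in\mathbb Z^S.$$

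Let $m_z$ be the integral of $\prod_{l\in S}|\cos\theta_l|$ over $V_z$ with respect to $\gamma$, so that $m_0=F(0)$. When $m_z>0$, let $\mu_z$ be the corresponding probability measure and let $v_z\in V_z$ be its mean. The integrand is log-concave on each cell, so the second fact gives

$$\mu_z(\xi-v_z\notin K)\le p_0:=2n\,e^{-1/(128\epsilon^2)}. \tag{14}$$

By symmetry $v_0=0$, and $K\subseteq V_0$. Hence $m_0\le2J_S$, and $V_0\setminus K$ contributes at most $p_0m_0$.

If $z\ne0$, then $|\theta_l(v_z)|\ge\pi/2$ for some $l$, so $\|v_z\|\ge1/\epsilon$. Fix $R\ge1/\epsilon$ and consider the cells with $R\le\|v_z\|<2R$. Among their means, choose a maximal set $\mathcal N$ whose pairwise differences lie outside $K$. The sets $v/4+K/8$, $v\in\mathcal N$, are disjoint. Since $K$ is symmetric,

$$\gamma(v/4+K/8)\ge e^{-\|v\|^2/32}\gamma(K/8)\ge\tfrac12e^{-R^2/8}.$$

Here we used $\gamma(K/8)\ge1-2ne^{-1/(8192\epsilon^2)}\ge1/2$. Therefore $|\mathcal N|\le2e^{R^2/8}$.

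Assign each of these cells to some $v\in\mathcal N$ with $v_z-v\in K$. Let $S_v$ be the set of $l\in S$ for which $\theta_l(v)$ is within $1/8$ of a zero of the cosine. For cells assigned to $v$, the integer $z_l$ is determined when $l\notin S_v$ and has at most two values when $l\in S_v$. So at most $2^{|S_v|}$ cells are assigned to $v$.

Consider one such cell and write $\xi=v_z+\zeta$. By (14) and the second fact, the conditions

$$\zeta\in K,\qquad\langle\zeta,v_z\rangle\ge-\|v_z\|^2/4$$

hold with $\mu_z$-probability at least $1-p_0-e^{-R^2/32}\ge1/2$. On this part of the cell we have three estimates:

- The Gaussian density at $\xi$ is at most $e^{-R^2/4}$ times its value at $\zeta$.
- For $l\in S_v$, $|\cos\theta_l(\xi)|\le3/8\le\frac12c(\theta_l(\zeta))$.
- For $l\in S\setminus S_v$, $|\cos\theta_l(\xi)|=c(\theta_l(\zeta)+t_l)$, where $t_l=\theta_l(v_z)-\pi z_l$.

Setting $t_l=0$ for $l\in S_v$ and integrating over $\zeta$, we obtain

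$$m_z\le2\cdot2^{-|S_v|}e^{-R^2/4}F(t)\le2\cdot2^{-|S_v|}e^{-R^2/4}m_0.$$

The cells with $R\le\|v_z\|<2R$ thus have total mass at most $4e^{-R^2/8}m_0$. Summing over $R=2^j/\epsilon$, $j\ge0$, shows that the integral over $K^c$ is at most

$$2\big(p_0+8e^{-1/(8\epsilon^2)}\big)J_S\le n^{-4}J_S.\qquad\blacksquare$$

### B. The Correlation Inequality

We now prove Theorem 4. Let $u,u'$ be independent samples from $\mu$, and put

$$b_i=g_i-g_i',\qquad d_i=(x_i-x_i')/\sqrt2,\qquad X=\sum_ix_i,\qquad X'=\sum_ix_i'.$$

Then

$$\operatorname{var}_\mu\Big(\sum_ig_i\Big)-\sum_i\operatorname{var}_\mu(g_i)=\frac12E\Big[\sum_{i\ne j}b_ib_j\Big]. \tag{15}$$

With respect to $\prod_i(\nu_i\times\nu_i)$, the pair $(u,u')$ has density proportional to

$$\exp\Big(-\big\|y-\tfrac12(X+X')\big\|^2\Big)\exp\Big(-\tfrac12\big\|\sum_id_i\big\|^2\Big).$$

Exchanging $u_i$ and $u_i'$ preserves the reference measure and the first factor, and changes the signs of $b_i$ and $d_i$. Average over all $2^n$ combinations of exchanges. This allows us to replace $b_ib_j$ in (15) by $b_ib_j\Gamma_{ij}$, where $\Gamma_{ij}$ is the mean of $s_is_j$ under the law on $s\in\{\pm1\}^n$ proportional to $\exp(-\frac12\|\sum_ls_ld_l\|^2)$. The observation $y$ does not appear in this law.

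Fix the vectors $d_l$. Since $e^{-\|v\|^2/2}$ is the characteristic function of $\gamma$, summing over the signs gives, for $i\ne j$,

$$\Gamma_{ij}=-\frac{\int\sin\theta_i\sin\theta_j\prod_{l\ne i,j}\cos\theta_l\,d\gamma}{\int\prod_l\cos\theta_l\,d\gamma}.$$

Write $J$ for $J_{\{1,\dots,n\}}$. By Lemma 1, the denominator is at least $J/2$. We split the numerator of $\sum_{i\ne j}b_ib_j\Gamma_{ij}$ into its parts on $K$ and on $K^c$.

On $K$ all the cosines are positive, and

$$-\sum_{i\ne j}b_ib_j\tan\theta_i\tan\theta_j=\sum_ib_i^2\tan^2\theta_i-\Big(\sum_ib_i\tan\theta_i\Big)^2\le2\sum_ib_i^2\theta_i^2.$$

The probability measure $J^{-1}1_K\prod_l\cos\theta_l\,d\gamma$ is symmetric and has a log-concave density with respect to $\gamma$. Under it, $E[\theta_i^2]\le\|d_i\|^2$. So $K$ contributes at most $2J\sum_ib_i^2\|d_i\|^2$.

On $K^c$, apply Lemma 1 with $S$ the complement of $\{i,j\}$, noting that $J_S\le J/\cos^2(1/8)\le2J$. This part contributes at most

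$$2Jn^{-4}\Big(\sum_i|b_i|\Big)^2\le2Jn^{-3}\sum_ib_i^2.$$

Combining the two parts,

$$\frac12\sum_{i\ne j}b_ib_j\Gamma_{ij}\le2\sum_ib_i^2\big(\|d_i\|^2+n^{-3}\big)\le\sum_ib_i^2\big(\|x_i-x_i'\|^2+n^{-2}\big).$$

Taking expectations and using (15) proves Theorem 4. $\blacksquare$

### C. Information about a Single Reading

It remains to verify (8).

**Lemma 2** *In the setting of Section III, let $p_i$ be the probability under $\mathbb P_0$ that sensor $i$ is exposed in the transcript. Then $E_0[\Delta_i^2]\le16p_i+4E_0[\bar e_i]$, and consequently $\sum_iE_0[\Delta_i^2]\le17N$.*

*Proof:* Let $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$ be the squared Hellinger distance. Recall that $\mathrm{TV}^2\le H^2\le2\,\mathrm{TV}$ and that $H^2$ is at most the relative entropy.

Consider three laws for $(u,\tau,Z)$, each with the readings distributed as under $\mathbb P_0$:

- $P$ is the law of the process in Section III.
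- $P'$ is the law when sensor $i$ always announces that it is hidden, and falls silent from the moment it should have been exposed.
- $P''$ is the law when sensor $i$ always announces that it is hidden and never transmits.

Run the first two processes with the same randomness. They agree until sensor $i$ is exposed, so $H^2(P,P')\le2p_i$. The energy that sensor $i$ sends in the second process equals the energy it sends while hidden in the first, which is at most $\bar e_i$.

Given $(u,\tau,\omega)$ and the past, the second and third processes differ only in the mean of each Gaussian output, and the difference is the symbol sent by sensor $i$. The chain rule for relative entropy gives $H^2(P',P'')\le E_0[\bar e_i]/2$. Hence

$$H^2(P,P'')\le4p_i+E_0[\bar e_i].$$

Under $P''$ the transcript is independent of $u_i$. By the triangle and data processing inequalities,

$$E_0[\Delta_i^2]\le H^2(P_{u_i,Z},\,P_{u_i}\times P_Z)\le\big(H(P_{u_i,Z},P''_{u_i,Z})+H(P''_Z,P_Z)\big)^2\le4H^2(P,P'').$$

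This is the first assertion. At most $N$ sensors are exposed, so $\sum_ip_i\le N$. Together with (7), this bounds the sum by $16N+40bN\le17N$. $\blacksquare$
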